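# Sharp Stability Limits for Orthonormal Systems in Reproducing Kernel Hilbert $C^*$-Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data analysis with reproducing kernel Hilbert $C^*$-modules (RKHMs) relies on turning $n$ vectors into a system that is orthonormal for a $\mathbb C^{m\times m}$-valued inner product. Existing procedures use a threshold, so their output jumps as the input varies. In this paper, we determine how stable any procedure can be when it may be randomized and uses the same seed for all inputs. If the reconstruction error is at most $\epsilon$ and the coefficients have norm at most $1/\delta$, the best Lipschitz constant in expected operator norm is
$$\Theta\Big(\frac{(mn)^{1/4}+\sqrt n}{\epsilon-\delta}\Big).$$
The lower bound comes from two Chern-number obstructions, and an explicit procedure matches it without logarithmic factors. As an application, the best constant for kernel principal component analysis with rank-one axes is $\Theta(\sqrt{mn}/(\epsilon-\delta))$.

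## 1. Introduction

Orthonormal systems are a basic tool of kernel methods, since they reduce projections in a feature space to matrix calculations. Hashimoto et al. (2020; 2021) brought this tool to RKHMs, whose matrix-valued inner products record the similarities between all pairs of elements of two samples.

Such an inner product can be nearly singular, so even normalizing one vector requires a decision about rank. Proposition 4.2 of Hashimoto et al. (2020) discards the singular values up to $\epsilon$. This gives an error of at most $\epsilon$ with a coefficient of norm below $1/\epsilon$. Their Remark 4.5 reads these bounds as a trade-off between accuracy and numerical stability.

However, bounded coefficients do not make the output stable. An arbitrarily small perturbation can change the selected rank, and every deterministic procedure has this defect. It is therefore natural to allow randomization and measure the expected change of the output under a shared seed, as Kumabe and Yoshida (2023) do for graph algorithms.

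Earlier tools do not settle this question. The perturbation theory of Davis and Kahan (1970) requires a spectral gap. Random thresholds go back to Connes (1976), who bounded their effect in Hilbert–Schmidt norm. In operator norm, a uniform threshold costs a factor of at least $N=mn$. Rounding an $N\times N$ input by a random partition costs $N^{1+o(1)}$ (Naor, 2021). Woodruff and Zhou (2026) study a different quantity, the accumulated Frobenius movement of a subspace under row insertions. Topological obstructions to continuous diagonalization are classical (Grove and Pedersen, 1984), but a randomized procedure is allowed to be discontinuous.

In this paper, we show that the optimal dependence on the dimensions is $(mn)^{1/4}+\sqrt n$. The first term is the cost of choosing the retained subspace. The second is the cost of splitting it into normalized vectors. We know of no earlier lower bound of this order, and no earlier procedure that attains it.

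Section 2 gives the background, and Section 3 states the main theorem. Sections 4 and 5 present the lower bounds and the matching procedure. Section 6 treats principal component analysis (PCA), and Section 7 concludes. Notations and standard tools are in Appendix A, and all proofs are in Appendix B.

## 2. Backgrounds

### 2.1. Modules and orthonormal systems

Let $\mathcal H$ be a separable complex Hilbert space. The linear maps $\mathbb C^m\to\mathcal H$ form a Hilbert $C^*$-module $\mathcal M=\mathcal H^m$ with inner product $\langle u,v\rangle=u^*v$. Its norm is the operator norm.

This includes the RKHM of the kernel $k(x,y)=[\tilde k(x_i,y_j)]_{i,j}$. There, $\mathcal H$ is the Hilbert space of the scalar kernel $\tilde k$, and the feature map is $\phi(x)=[\tilde\phi(x_1),\dots,\tilde\phi(x_m)]$.

A vector $q$ is *normalized* if $\langle q,q\rangle$ is a nonzero projection. An *orthonormal system* (ONS) is a family of mutually orthogonal normalized vectors. We regard a tuple $W=[w_1,\dots,w_n]$ as an operator $\mathbb C^N\to\mathcal H$, where $N=mn$. We assume $\dim\mathcal H\ge N$.

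### 2.2. Sensitivity

A *random map* $X$ is a jointly measurable function of an input and a random seed. Its *sensitivity* is the least $L$ such that
$$\mathbb E\|X(a)-X(a')\|\le L\|a-a'\|$$
for all inputs $a,a'$, with the same seed used for both.

## 3. Sensitivity of Orthonormalization

**Definition 3.1 (Rule).** Let $0\le\delta\le\epsilon$. A *$(\delta,\epsilon)$-rule* is a random map $W\mapsto Q=[q_1,\dots,q_{n'}]$ from $\mathcal M^n$ to some $\mathcal M^{n'}$ with two properties. The nonzero $q_j$ form an ONS, and there are matrices $\mathbf R_{\rm inv},\mathbf R$ such that
$$Q=W\mathbf R_{\rm inv},\qquad \|\mathbf R_{\rm inv}\|\le1/\delta,\qquad \|W-Q\mathbf R\|\le\epsilon .$$
For $\delta=0$, no bound on $\mathbf R_{\rm inv}$ is imposed.

We do not restrict the running time or the length $n'$, and we do not require triangular coefficients.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds for all $m,n\ge1$ and $0\le\delta<\epsilon$. Every $(\delta,\epsilon)$-rule has sensitivity at least*
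$$c\,\frac{(mn)^{1/4}+\sqrt n}{\epsilon-\delta}.$$
*Some $(\delta,\epsilon)$-rule with $n'=n$ has sensitivity at most the same expression with $C$ in place of $c$.*

**Remark 3.3.** The normalization of Hashimoto et al. (2020) is the case $n=1$, $\delta=\epsilon$. Letting $\delta\uparrow\epsilon$ shows that no rule with these guarantees has finite sensitivity. Relaxing the coefficient bound to $2/\epsilon$ gives the optimal order $m^{1/4}/\epsilon$. Removing that bound altogether does not improve the order.

**Remark 3.4.** Truncation at a threshold drawn uniformly from $(\delta,\epsilon)$ has sensitivity at least $N/(\epsilon-\delta)$. Indeed, shifting $N$ distinct singular values in this interval by a small $h$ changes the rank with probability $Nh/(\epsilon-\delta)$.

## 4. Lower Bounds

### 4.1. Choosing the subspace

Let $E_I(a)$ be the spectral projection of a Hermitian matrix $a$ for a set $I$. The first obstruction appears even when the spectrum of the input is known in advance.

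**Proposition 4.1.** *For every sufficiently large $N$, there is a diagonal $N\times N$ matrix $0\le\Lambda\le1$ with the following property. Suppose that a random projection $P(a)$, defined on the unitary orbit of $\Lambda$, satisfies*
$$\|(1-P(a))E_{\{1\}}(a)\|\le\tfrac1{20},\qquad \|P(a)E_{\{0\}}(a)\|\le\tfrac1{20}.$$
*Then its sensitivity is at least $cN^{1/4}$.*

*Sketch of the proof.* Rotating two eigenvectors into each other gives a two-sphere of inputs. After smoothing, a map of small sensitivity defines a vector bundle on most such spheres. The degree of this bundle vanishes when the two eigenvalues are close, and it is additive over triples of eigenvalues. Dyadic subdivision therefore gives degree zero for the pair $(0,1)$. However, only about $\sqrt N$ eigenvalues lie between $0$ and $1$. The corresponding part of $P$ hardly moves on that sphere, so the degree must be one.

### 4.2. Choosing the vectors

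The second obstruction remains when there is no doubt about the subspace.

**Proposition 4.2.** *Let $N/r$ exceed a sufficiently large absolute constant, where $r\ge1$. Let $Q(a)=[q_1,\dots,q_{n'}]$ be a random map on the projections of rank $\lfloor N/2\rfloor$ in $\mathbb C^N$. Suppose that each $q_j\in\mathbb C^{N\times m}$ has rank at most $r$, the nonzero $q_j$ form an ONS, and $\|QQ^*-a\|\le3/4$. Then the sensitivity of $Q$ is at least $c\sqrt{N/r}$.*

## 5. A Matching Procedure

**Proposition 5.1.** *For $1\le r\le N$, there is a random map from Hermitian $N\times N$ matrices $a$ to $N\times N$ partial isometries $V$ such that:*

1. *$E_{[1,\infty)}(a)\le VV^*\le E_{(-1,\infty)}(a)$;*
2. *$V^*V$ is the direct sum of an $r\times r$ projection and a diagonal projection;*
3. *the sensitivity is at most $C(N^{1/4}+\sqrt{N/r})$.*

The procedure first selects a spectral interval with relatively few eigenvalues, say $d$. It cuts the spectrum there with the help of $O(d)$ auxiliary dimensions. We give two ways to do this, with costs $\sqrt d$ and $\sqrt{N/d}$. The smaller cost is at most $N^{1/4}$.

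The auxiliary dimensions are then placed inside a more populated part of the spectrum. Finally, Gaussian sketches and block reflections produce the normalized vectors.

## 6. PCA with RKHMs

The principal axes of Hashimoto et al. (2020, Section 5) have rank-one inner products. Keeping the axes whose singular values exceed a threshold in $[\delta,\epsilon]$ is a $(\delta,\epsilon)$-rule. The following result gives the price of such a rank restriction.

**Corollary 6.1.** *Let $1\le r\le m$ and $0\le\delta<\epsilon$. Among the $(\delta,\epsilon)$-rules for which every $\langle q_j,q_j\rangle$ has rank at most $r$, the optimal sensitivity is*
$$\Theta\Big(\frac{(mn)^{1/4}+\sqrt{mn/r}}{\epsilon-\delta}\Big).$$

Thus rank-one axes cost $\sqrt{mn}$, however they are chosen. When $n\le m$, axes of rank about $\sqrt{mn}$ reduce this factor to its square root, and higher ranks give no further gain in order.

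## 7. Conclusions

We determined the sensitivity of truncated orthonormalization in Hilbert modules over matrices, up to absolute constants in all parameters. The choice of subspace dominates for $n\le m$, and the choice of vectors dominates for $n\ge m$.

The bounds concern exact arithmetic and arbitrary vectors of the module. They do not exclude better behavior on the feature vectors of a particular kernel. The matching procedure is not triangular, and its constants have not been optimized.

## A. Notations and Standard Tools

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We identify subspaces with their projections and put $\nu_a(I)=\operatorname{rank}E_I(a)$. We write $\operatorname{pol}X$ for the polar partial isometry of $X$, and $\sigma(X)$ for its smallest nonzero singular value. Given two inputs, $\Delta X=X(a)-X(a')$.

Gaussian matrices have independent standard complex entries. Each newly introduced random object is independent of the earlier ones.

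**(F1)** If $\varphi$ is smooth and $\varphi'$ has compact support, Fourier inversion gives $\|\Delta\varphi(a)\|\le C_\varphi\|\Delta a\|$ for Hermitian inputs. Applying this to the dilation $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ gives
$$\|\Delta\operatorname{pol}X\|\le C\|\Delta X\|/\min\sigma(X),$$
with the minimum taken over the two inputs. For invertible Hermitian $X$, the same bound holds for $E_{(0,\infty)}(X)$.

**(F2)** For Gaussian $G$ and fixed $A,B$, the $L^q$ norm of $\|AGB\|$ is at most $C_q(\|A\|_2\|B\|+\|A\|\|B\|_2)$. This follows from Chevet's inequality and Gaussian concentration (Halko et al., 2011, Section 10).

**(F3)** For a $k\times K$ Gaussian matrix $G$ with $o=K-k\ge0$,
$$\mathbb P(\sigma(G)\le t)\le\big(e\sqrt K\,t/(o+1)\big)^{2(o+1)}.$$
Indeed, the Laguerre density bounds the density of $\sigma(G)^2$ by $K^{o+1}x^o/(o!(o+1)!)$; see Chen and Dongarra (2005). Hence $\|1/\sigma(G)\|_{L^q}\le C_q/\sqrt K$ when $K\ge\max(2k,q)$.

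The diagonal entries of $(GG^*)^{-1}$ are reciprocals of Gamma$(o+1)$ variables. Hence $\|\operatorname{tr}(GG^*)^{-1}\|_{L^2}\le2k/o$ for $o\ge2$.

**(F4)** If $O\in U(D)$ is Haar distributed and $\operatorname{tr}H=0$, then
$$\mathbb E\|AO^*HOB\|\le CD^{-1/2}\|H\|\,(\|A\|_2\|B\|+\|A\|\|B\|_2).$$
Indeed, $\operatorname{Re}\operatorname{tr}(O^*HOY)$ is centered and subgaussian with parameter $C\|H\|\|Y\|_2/\sqrt D$ (Meckes, 2019, Theorem 5.17). Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) then reduces the claim to (F2).

**(F5)** A nonnegative random Lipschitz function $s$ on $[0,1]$ with $\mathbb E\int1/s<\infty$ almost surely has no zero.

**(F6)** If a Hermitian $X$ is within $\gamma<1/2$ of a projection, its *rounding* $[X]=E_{(1/2,\infty)}(X)$ is continuous in $X$ and within $\gamma$ of $X$. Continuous families of projections at distance less than one define isomorphic bundles. The *degree* of a bundle on a two-sphere is its first Chern number.

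## B. Proofs

### Proof of Proposition 4.1

We first prove two lemmas. Choose $p\le4$ disjoint groups of $b$ coordinates in $\mathbb C^N$, and define three subgroups of $U(N)$:

- $\mathsf H\cong U(pb)$ acts on all these coordinates;
- $\mathsf K\cong U(b)^p$ preserves each group;
- $\mathsf S\cong U(p)$ acts on the first coordinates of the groups.

Cosets $u\mathsf H$ carry the Hilbert–Schmidt metric. We put $|\nabla F|^2=\sum_Y\|\partial_YF\|_2^2$, summed over an orthonormal basis of the Lie algebra of $\mathsf H$.

**Lemma B.1 (Smoothing).** *Let $g=\operatorname{pol}(1+\theta G/\sqrt{pb})\in\mathsf H$, where $G$ is Gaussian. Then $\|g-1\|\le2\theta\|G\|/\sqrt{pb}$.*

*For a bounded measurable matrix function $f$ on $U(N)$, put $F(u)=\mathbb E_gf(ug)$. Right invariance under any subgroup of $\mathsf H$ passes from $f$ to $F$. On each coset, $F$ is Lipschitz into operator norm with constant $C\sqrt b\sup\|f\|/\theta$, and*
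$$|\nabla F|\le C\sqrt b\,\sup\|f\|_2/\theta .$$

*Proof.* The first claim follows from $\|\operatorname{pol}(1+Y)-(1+Y)\|\le\|Y\|$. Invariance is inherited because the law of $g$ is invariant under conjugation in $\mathsf H$.

For $h\in\mathsf H$, we have $F(uh)=\tilde F(h)$, where $\tilde F(X)=\mathbb Ef(u\operatorname{pol}(X+\theta G/\sqrt{pb}))$. Differentiating the Gaussian density gives
$$\partial_Y\tilde F=\frac{2\sqrt{pb}}\theta\,\mathbb E\big[f(\cdots)\operatorname{Re}\operatorname{tr}(Y^*G)\big].$$
The two bounds follow from the Cauchy–Schwarz and Bessel inequalities. ∎

**Lemma B.2 (Oscillation).** *Let $\Phi_j$ be finitely many measurable, right $\mathsf K$-invariant matrix functions. Suppose they are Lipschitz on cosets of $\mathsf H$, with $|\nabla\Phi_j|\le B$. Let $j(u)$ be a measurable, right $\mathsf K$-invariant index. For Haar distributed $u$,*
$$\mathbb P\Big(j\text{ is constant on }u\mathsf S,\ \ \sup_{h\in\mathsf S}\|\Phi_{j(u)}(uh)-\Phi_{j(u)}(u)\|_2\ge\gamma\Big)\le C\Big(\frac B{\gamma b}\Big)^{20}.$$

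*Proof.* Since $\dim\mathsf S<20$, Morrey's inequality bounds the twentieth power of the supremum by $C\sum_Y\int_{\mathsf S}\|\partial_Y\Phi_{j(u)}(uh)\|_2^{20}\,dh$. Here $Y$ runs over the standard basis of the Lie algebra of $\mathsf S$. On the stated event, $j(u)=j(uh)$. By Haar invariance and Markov's inequality, it suffices to prove
$$\mathbb E\|\partial_Y\Phi_{j(u)}(u)\|_2^{20}\le C(B/b)^{20}.$$

For diagonal $Y$, the derivative vanishes. For the other $Y$, replace $u$ by $uk$, with $k$ Haar distributed in $\mathsf K$. This preserves $j(u)$ and replaces $Y$ by $xy^*-yx^*$, where $x,y$ are independent uniform unit vectors in two groups.

If $x,y$ were Gaussian instead, the derivative would be a Hilbert-space-valued quadratic polynomial with $L^2$ norm at most $CB$. By hypercontractivity, its $L^{20}$ norm would also be at most $CB$. The Gaussian lengths are independent of the directions, and each has $L^{20}$ norm at least $\sqrt b$. Dividing by them proves the bound. ∎

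We now prove the proposition. Put $\gamma=1/20$, and let $L$ be the sensitivity.

**The input.** Let $k$ be maximal with $3\cdot9^k\le N$, and put $b_\ell=3^{k-\ell}$. For $0\le\ell\le k$, make the midpoint of each dyadic interval of length $2^{-\ell}$ in $[0,1]$ an eigenvalue of $\Lambda$, with multiplicity $b_\ell$. This uses $d\le3^{k+1}$ dimensions. Divide the rest between the eigenvalues $0$ and $1$, giving each at least $9^k$. Put $f(u)=P(u\Lambda u^*)$.

**The tree.** The dyadic intervals form a binary tree with depths $0,\dots,k$. For a node $v$, let $S_v$ consist of its endpoints and midpoint. Above $[0,1]$, attach a chain of nodes of depths $-1,\dots,-k$, each with $S_v=\{0,1\}$. Write $\partial v$ for the two extreme points of $S_v$.

For a node of depth $\ell$, the first $b_\ell$ coordinates of each eigenvalue in $S_v$ define groups $\mathsf H_v,\mathsf K_v,\mathsf S_v$ as above. With a large constant $A$, set $\theta=A3^{-k/2}$ and
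$$\theta_\ell=\begin{cases}1.9^\ell\,\theta&\ell\ge0,\\0.95^{|\ell|}\,\theta&-k<\ell<0,\\\theta&\ell=-k.\end{cases}$$
Then
$$\theta_\ell\sqrt{b_\ell}\ge A\cdot1.09^{|\ell|}.\tag{1}$$

Split the intervals of each depth into two classes by the parity of their position. Each chain node forms its own class. Within a class, the groups $\mathsf H_v$ act on disjoint coordinates. Let $F_v$ be obtained by smoothing $f$, with parameter $\theta_\ell$, along all groups in the class of $v$.

The corresponding random unitary $g$ is block diagonal. Its smoothing uses at most $2^{|\ell|}$ Gaussian matrices, so Lemma B.1 and Gaussian concentration give
$$\mathbb E\|g\Lambda g^*-\Lambda\|\le C\theta_\ell\operatorname{diam}(S_v)\sqrt{|\ell|+1}.$$
Summing over the classes yields
$$\mathbb E\max_v\|F_v(u)-f(u)\|\le CL\theta.\tag{2}$$

**A good base point.** Let $E_0(u)$, $E_1(u)$ and $E_\circ(u)$ be the spectral projections of $u\Lambda u^*$ for $\{0\}$, $\{1\}$ and $(0,1)$. Let $*$ denote the node of depth $-k$, and put $R=E_\circ F_*E_\circ$.

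Suppose that $L\theta$ is below a sufficiently small absolute constant. We claim that some seed and some $u$ satisfy the following conditions.

1. $\|F_v(u)-f(u)\|\le\gamma$ for every $v$.
2. $F_v$ is within $2\gamma$ of a projection throughout $u\mathsf S_v$.
3. For each child $v'$ of $v$, we have $\|F_v(uh)-F_{v'}(uh)\|\le3\gamma$ for all $h$ in the copy of $U(2)$ associated with $\partial v'$.
4. $\|R(uh)-R(u)\|\le\gamma$ for all $h\in\mathsf S_*$.

Condition 1 holds with probability at least $0.9$, by (2).

For Conditions 2 and 3, apply Lemma B.2 to two scalar functions: the distance from $F_v$ to the projections, and $\|F_v-F_{v'}\|$. For the latter, use the two groups of size $b_{\ell+1}$ associated with $\partial v'$. By Lemma B.1 and (1), the probability that any of these functions oscillates by $\gamma$ is at most
$$CA^{-20}\sum_\ell2^{|\ell|}\,1.09^{-20|\ell|}\le CA^{-20}.$$

Finally, $E_\circ$ is constant on cosets of $\mathsf H_*$. Thus $R$ is the smoothing of a function of Hilbert–Schmidt norm at most $\sqrt d$. Condition 4 fails with probability at most $C(\sqrt{d/9^k}/\theta)^{20}\le CA^{-20}$. A large fixed $A$ proves the claim.

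**The degree is zero.** The rounding $[F_v(uh)]$ defines a bundle on $\mathsf S_v$ modulo its diagonal torus. For $x<y$ in $S_v$, let $\Sigma_{xy}$ be the sphere obtained by rotating the corresponding two coordinates. Orient it so that the tautological line of $y$ has degree one. The line of $x$ then has degree $-1$.

The tautological lines generate the second cohomology of the flag manifold. Consequently, for $x<y<z$, the degree of any bundle on $\Sigma_{xz}$ is the sum of its degrees on $\Sigma_{xy}$ and $\Sigma_{yz}$.

Let $e_v$ be the degree of $[F_v]$ on the sphere of $\partial v$. By Conditions 2 and 3, the roundings for a parent and a child are within $7\gamma<1$ on the child's sphere. Thus $e_v$ is the sum of $e_{v'}$ over the children of $v$.

At a leaf, $b_k=1$, and $F_v$ oscillates by at most $C/A$ on $u\mathsf S_v$. Hence $e_v=0$ at every leaf, and so $e_*=0$.

**The degree is one.** The hypothesis gives $\|(f-E_1)(E_0+E_1)\|\le2\gamma$. Therefore
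$$\|f-E_1-E_\circ fE_\circ\|\le4\gamma.$$
Smoothing changes $E_1$ by at most $C\theta$, which is at most $\gamma$ for large $k$. So $\|F_*-E_1-R\|\le5\gamma$ everywhere.

By Condition 1, $R(u)$ is within $6\gamma$ of a projection $R_0\le E_\circ(u)$. Conditions 2 and 4 now give
$$\big\|[F_*(uh)]-E_1(uh)-R_0\big\|\le14\gamma<1\qquad(h\in\mathsf S_*).$$
The bundle $E_1(uh)\oplus R_0$ has degree one, which contradicts $e_*=0$.

Hence $L\theta\ge c$, and $L\ge cN^{1/4}$. ∎

### Proof of Proposition 4.2

Put $b=\lfloor N/4\rfloor$, $\gamma=1/100$ and $\theta=A\sqrt{r/b}$, with $A$ a large constant. We may assume $\theta\le1$. Let $\Lambda$ be a diagonal projection of rank $\lfloor N/2\rfloor$. Choose four groups of $b$ coordinates, with groups 1 and 3 in its range and groups 2 and 4 in its kernel.

Write $a=u\Lambda u^*$ and $f(u)=Q(a)$. Let $F=[F_1,\dots,F_{n'}]$ be the smoothing of $f$ along $U(4b)$. Let $\mathcal Q$ be the set of partial isometries whose initial projection is block diagonal, with blocks of size $m$.

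Suppose that $L\theta$ is sufficiently small, where $L$ is the sensitivity. Then $\|F(u)-f(u)\|\le\gamma$ with probability at least $0.9$. Apply Lemma B.2 to the two scalar functions below. With probability at least $0.8$,
$$\operatorname{dist}(F,\mathcal Q)\le2\gamma,\qquad\|FF^*-a\|\le\tfrac34+3\gamma\qquad\text{throughout }uU(4).\tag{3}$$

Assume (3), and put $\pi_j=[F_j^*F_j]$. At each point, a nearest $Q\in\mathcal Q$ satisfies
$$\Big\|\bigoplus_j\pi_j-Q^*Q\Big\|\le8\gamma,\qquad\|QQ^*-a\|\le0.82.$$
Thus $\bigoplus_j\pi_j$ and $a$ have equal rank. Every unit vector $x$ in the range of the former satisfies $\|aFx\|\ge0.18\cdot0.92-0.02>0$. So $aF$ is an isomorphism between the two bundles.

These bundles descend to the Grassmannian $U(4)/(U(2)\times U(2))$. The spheres rotating coordinates $(1,2)$ and $(3,4)$ each generate its second homology, and $a$ has degree $\pm1$ on them. Hence some $\pi_j$ has nonzero degree on the $(3,4)$-sphere. Every such $\pi_j$ also has nonzero degree on the $(1,2)$-sphere.

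Define $j(u)$ as the least index for which the rounding $\pi_j$ is defined, with nonzero degree, on the $(3,4)$-sphere through $u$. If there is none, put $j(u)=1$. This index is invariant under the group $U(b)^2$ of groups 1 and 2.

Under (3), homotopy invariance makes $j$ constant along the $(1,2)$-sphere. Moreover, $F_{j(u)}$ oscillates there by at least $1/4$. Otherwise, $\pi_{j(u)}$ would stay within $1/2+8\gamma<1$ of a constant projection.

Since $\|q_j\|_2\le\sqrt r$, Lemma B.1 gives $|\nabla F_j|\le C\sqrt{br}/\theta$. By Lemma B.2, applied to groups 1 and 2, the event just described has probability at most $CA^{-20}$. For large $A$, this contradicts the lower bound $0.8$. Thus $L\ge c/\theta$. ∎

### Proof of Proposition 5.1

Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. We need four lemmas. The first uses Gaussian oversampling, as in Halko et al. (2011).

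**Lemma B.3.** *Let $D\ge1$, and let $G$ be $D^{-1/2}$ times an $N\times K$ Gaussian matrix. Put*
$$A(a)=[\cos\vartheta(a),\,-\sin\vartheta(a)\,G],\qquad U=\operatorname{pol}A.$$
*Suppose that $a,a'$ are joined by a $C^1$ path of length $\rho$ on which*
$$K-2D\le\nu[1,\infty)\le\nu(0,\infty)\le K-D+1.$$
*Then $A$ is almost surely surjective, and $\mathbb E\|\Delta U\|\le C\chi\rho$, where $\chi=\sqrt{1+(N+K)/D}$.*

*Proof.* At a point of the path, let $E_-,E_\circ,E_+$ be the spectral projections for $(-\infty,0]$, $(0,1)$ and $[1,\infty)$. Put $S=\sin\vartheta(a)$, and let $\sigma^2$ be the least eigenvalue of $AA^*$.

We have $\sigma\ge\min\{1,\sigma((1-E_-)G)\}$ almost surely. Thus (F3) gives
$$\mathbb P(\sigma\le t)\le C\min(1,\chi t)^2.\tag{4}$$
By (F5), $A$ is almost surely surjective along the whole path. It remains to bound $\mathbb E\|\dot U\|$ when $\|\dot a\|\le1$.

Put $R_t=(AA^*+t^2)^{-1}$, $R'_t=(A^*A+t^2)^{-1}$ and $h(t)=\|R_t^{1/2}\dot A(R'_t)^{1/2}\|$. Differentiating $U=\frac2\pi\int_0^\infty R_tA\,dt$ gives
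$$\dot U=\frac2\pi\int_0^\infty\big(t^2R_t\dot AR'_t-AR'_t\dot A^*R_tA\big)\,dt .$$
By functional calculus, the integrand has norm at most $Ch(\max(t,\sigma))$. Also, $h(t)\ge h(\sigma)/4$ on $[\sigma,2\sigma]$. Therefore
$$\|\dot U\|\le C\int_\sigma^\infty h(t)\,dt.\tag{5}$$

Regard $G_+=E_+G$ as a map into the range of $E_+$, and define $y_t>0$ by
$$Dy_t^2=2D/t^2+\operatorname{tr}(G_+G_+^*+t^2)^{-1}.$$
Interlacing and the rank assumptions show that both $\operatorname{tr}R_t(1-E_-)$ and $\operatorname{tr}(G_+^*G_++t^2)^{-1}$ are at most $Dy_t^2$.

Now delete $j=2+\lceil t\sqrt{DK}\rceil$ rows of $G_+$, or all rows if there are fewer. Interlacing and (F3) bound the $L^2$ norm of the trace in the definition of $y_t$ by $j/t^2+2DK/j$. Thus
$$\|y_t\|_{L^4}\le C\big(1/t+\sqrt{\chi/t}\big).$$

We split $\dot A$ into four parts and bound their contributions to $h(t)$.

- The derivative of $\cos\vartheta(a)$ contributes at most $C/t^2$.
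- The part $-\dot S[0,E_+G]=\dot SE_+A$ contributes at most $Ct^{-1}\min(1,\|A\|/t)\le C\|A\|^{1/2}t^{-3/2}$.
- For $\dot S[0,E_\circ G]$, use $A^*A\ge0\oplus G_+^*G_+$. The contribution is at most $Ct^{-1}\|E_\circ G(G_+^*G_++t^2)^{-1/2}\|$. Conditionally on $G_+$, its $L^4$ norm is at most $Cy_t/t$, by (F2).
- For $\dot S[0,E_-G]$, note that $E_-G$ is independent of $A$ and $E_-\dot SE_-=0$. The two trace bounds and (F2) again give a conditional $L^4$ norm of at most $Cy_t/t$.

The $L^2$ norm of $\|A\|$ is at most $C\chi$. Hence $\|h(t)\|_{L^4}\le C(t^{-2}+\sqrt\chi\,t^{-3/2})$. Hölder's inequality, (4) and (5) give
$$\mathbb E\|\dot U\|\le C\int_0^\infty\min(1,\chi t)^{3/2}\big(t^{-2}+\sqrt\chi\,t^{-3/2}\big)\,dt\le C\chi.\qquad∎$$

The eigenvalues of $g\in SU(D)$ have unique arguments satisfying
$$\theta_1\ge\dots\ge\theta_D\ge\theta_1-2\pi,\qquad\sum_j\theta_j=0.$$
When the eigenvalues are distinct, let $\operatorname{Log}g$ be the Hermitian matrix with eigenvalues $\theta_j$ and $e^{i\operatorname{Log}g}=g$. It depends smoothly on such $g$, and its norm is at most $2\pi$.

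**Lemma B.4.** *Let $D\ge2$. If $u,u'\in SU(D)$ are joined in $SU(D)$ by a $C^1$ path of length $\rho$, and $w\in SU(D)$ is Haar distributed, then*
$$\mathbb E\|\operatorname{Log}(uw)-\operatorname{Log}(u'w)\|\le C\sqrt D\,\rho.$$

*Proof.* Eigenvalue differences have the same law for $SU(D)$ and $U(D)$. The two-point intensity for $U(D)$ at angular difference $x$ is (Meckes, 2019, Chapter 3)
$$\frac1{4\pi^2}\Big(D^2-\frac{\sin^2(Dx/2)}{\sin^2(x/2)}\Big)\le C\min(D^2,D^4x^2).$$
So the least gap has an integrable reciprocal. By (F5), eigenvalues almost surely never collide along the path $g=uw$.

Multiplication by $e^{2\pi i/D}$ shifts the labels of the eigenvalues cyclically. Thus, in statistics of differences, $\theta_D$ may be replaced by a uniformly chosen eigenangle. This gives
$$\mathbb E\sum_je^{-2t(2\pi-\theta_j+\theta_D)}\le e^{-4\pi t}+C\min(D/t,D^3/t^3).\tag{6}$$
The same bound holds with $2\pi-\theta_1+\theta_j$ in the exponent.

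Write $\dot g=iHg$. The matrix $H$ is deterministic, Hermitian and traceless. In an eigenbasis of $g$, the derivative of $\operatorname{Log}g$ has entries $H_{jk}\,\mu(\theta_j-\theta_k)$, where
$$\mu(x)=\frac{ix}{e^{ix}-1}=\mu_0(x)-\frac{2\pi}{2\pi-x}-\frac{2\pi}{2\pi+x}.$$
Here $\mu_0$ is smooth on $(-4\pi,4\pi)$. By Fourier inversion, its contribution has norm at most $C\|H\|$.

The other two contributions are adjoint to each other. The matrix with entries $H_{jk}/(2\pi-\theta_j+\theta_k)$ equals
$$\int_0^\infty e^{-t(2\pi-\theta_1+\theta_D)}\operatorname{diag}(e^{-t(\theta_1-\theta_j)})\,H\operatorname{diag}(e^{-t(\theta_k-\theta_D)})\,dt .$$
The eigenbasis is Haar distributed and independent of the eigenvalues. By (F4) and (6), the expected norm of this matrix is at most
$$\frac{C\|H\|}{\sqrt D}\int_0^\infty\big(e^{-4\pi t}+\min(D/t,D^3/t^3)\big)^{1/2}dt\le C\sqrt D\,\|H\|.\qquad∎$$

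The next lemma is a quantitative use of a principle from K-theory: the obstruction to lifting a projection is the homotopy class of a unitary. We use the scattering matrix of Mahaux and Weidenmüller (1969) as that unitary.

**Lemma B.5.** *There is an absolute integer $D_0$ with the following property. For $d\ge1$, the matrices with $\nu_a(0,1)\le d$ admit a random subspace $X(a)$ of sensitivity at most $C\sqrt d$ such that*
$$E_{[1,\infty)}(a)\oplus0\subset X(a)\subset E_{(0,\infty)}(a)\oplus\mathbb C^{20D_0d}.$$

*Proof.* Put $D=D_0d$. Consider pairs $(M,V)$, where $M$ is Hermitian and $V$ maps its space into $\mathbb C^D$. For $\kappa\ge2$, call a pair *$\kappa$-regular* if
$$\|M\|,\|V\|\le\kappa,\qquad\|x\|\le\kappa(\|Mx\|+\|Vx\|)\quad\text{for all }x.$$
All exponents $C$ below are independent of $D_0$.

*The unitary of a pair.* Put $B=M+iV^*V$. For a unit vector $x$, we have $\|Vx\|^2\le\|Bx\|$ and $\|Mx\|\le\|Bx\|+\kappa\|Vx\|$. Hence $\|B^{-1}\|\le\kappa^C$.

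Put $u=1-2iVB^{-1}V^*$. With $z=Vx$, the equation $Mx=V^*y$ is equivalent to $Bx=V^*(y+iz)$. Therefore
$$\{(y,Vx):Mx=V^*y\}=\{(y,z):y-iz=u(y+iz)\}.\tag{7}$$
Since $y^*z=x^*Mx$ is real, $u$ is unitary.

The eigenvalues of $B$ have arguments in $[0,\pi]$. Let $\tau$ be $-2$ times the sum of these arguments. Then $\tau$ is continuous in the pair, and $\det u=\overline{\det B}/\det B=e^{i\tau}$.

If $u=1$, then $VB^{-1}V^*=0$. Direct multiplication then shows that
$$M^{-1}=B^{-1}+iB^{-1}V^*VB^{-1},\qquad\|M^{-1}\|\le\kappa^C.\tag{8}$$

*Extending a pair.* For a Hermitian $D\times D$ contraction $H$, replace the pair by
$$M'=\begin{pmatrix}M&-V^*\\-V&H\end{pmatrix},\qquad V'=(0,\ 1).$$
The new pair is $\kappa^C$-regular. The relation (7) is transformed by $(y,z)\mapsto(Hy-z,y)$.

Let $\beta$ be Hermitian with $\|\beta\|\le\pi/2$. Make four extensions, with $H=\tan(\beta/2),\ \sin\beta,\ \tan(\beta/2),\ 0$ in this order. Their combined transformation is $\left(\begin{smallmatrix}\cos\beta&\sin\beta\\-\sin\beta&\cos\beta\end{smallmatrix}\right)$. This replaces $u$ by $e^{i\beta}ue^{i\beta}$. We call it a *$\beta$-move*.

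*The construction.* Start with $M=-\cos2\vartheta(a)$ and $V=G\sin2\vartheta(a)$, where $G$ is $D^{-1/2}$ times a $D\times N$ Gaussian matrix.

Draw a Haar element $w=e^{2i\beta}$ of $SU(D)$, with $\|\beta\|\le\pi/2$. Draw $\phi_0$ uniformly from $[-2\pi,0]$, and let $\phi\in[\phi_0,\phi_0+2\pi)$ be congruent to $\tau/D$ modulo $2\pi$. After a $\beta$-move, the unitary is $e^{i\Gamma}$, where
$$\Gamma=e^{i\beta}\big(\phi+\operatorname{Log}(e^{-i\tau/D}uw)\big)e^{-i\beta},\qquad\|\Gamma\|\le4\pi.$$
Four $(-\Gamma/8)$-moves turn the unitary into $1$.

Let $\tilde M$ be the final Hermitian matrix, and put $X=E_{(0,\infty)}(\tilde M)$. We have added $20D$ dimensions. On $E_{[1,\infty)}(a)$ and $E_{(-\infty,0]}(a)$, the matrix $\tilde M$ acts as $1$ and $-1$. This proves the inclusions.

*Sensitivity.* Let $\rho=\|a-a'\|$, and let $E,E'$ be the spectral subspaces of the two inputs for $(0,1)$. Condition on $G$, and put
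$$\kappa=2+\|G|_{E+E'}\|+1/\sigma(G|_E)+1/\sigma(G|_{E'}),$$
omitting terms for zero subspaces. Both initial pairs are $\kappa$-regular, and they differ by at most $C\kappa\rho$.

If $\kappa^C\rho\ge1$, then $\|\Delta X\|\le\kappa^C\rho$ trivially. Otherwise, the segment between the pairs is $2\kappa$-regular. Along it, $\|\dot u\|\le\kappa^C\rho$ and $|\dot\tau|/D\le\|\dot u\|$.

Since $\mathbb E|\Delta\phi|\le2|\Delta\tau|/D$, Lemma B.4 gives $\mathbb E[\|\Delta\Gamma\|\mid G]\le\kappa^C\sqrt D\rho$. By (8) and (F1), a bound of the same form holds for $X$. Choose $D_0\ge2$ larger than the final exponent. Then (F2) and (F3) bound the required moment of $\kappa$. ∎

**Lemma B.6.** *On the projections $E$ in $\mathbb C^K$ of corank at most $s$, there is a random $K\times K$ partial isometry $Y(E)$ of sensitivity at most $C\sqrt{1+s/r}$ with $YY^*=E$. All off-diagonal entries of $Y^*Y$ outside the leading $r\times r$ block vanish.*

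*Proof.* Projections of different ranks are at distance one. We may therefore assume that the corank is exactly $s\ge1$.

We first construct a unitary of bounded sensitivity that moves $\ker E$ into the first $\min(K,16s)$ coordinates. It uses a block reflector (Schreiber and Parlett, 1988). If $K\le16s$, take the identity.

Otherwise, let $O$ be a Haar unitary, and let $\pi$ project onto the first $8s$ coordinates. Put $F=O(1-E)O^*$ and $v=\operatorname{pol}(\pi F)$. Then $Fv=(F\pi F)^{1/2}$, so
$$(F+v)^*(F-v)=0,\qquad(F+v)^*(F+v)\ge2F.$$
If $\Pi$ projects onto the range of $F+v$, then $(2\Pi-1)F=v$. Thus $(2\Pi-1)O$ moves the kernel as required.

We may realize $\pi O$ as $\operatorname{pol}G$ for an $8s\times K$ Gaussian matrix $G$. By (F1),
$$\|\Delta v\|\le C\,\frac{\|G\|}{\sigma(G)}\cdot\frac{\|G|_{\ker E+\ker E'}\|}{\min\{\sigma(G|_{\ker E}),\sigma(G|_{\ker E'})\}}\,\|\Delta E\|.$$
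Hölder's inequality, (F2) and (F3) bound its expectation by $C\|\Delta E\|$. By (F1), the same holds for $\Pi$.

This unitary conjugates $E$ to $\hat E\oplus1$, where $\hat E$ has size at most $16s$. Put $o=\lfloor r/16\rfloor$. If $s\le o$ or $\hat E=0$, we are done.

Otherwise, apply Lemma B.3 to $\hat E$, with $D=o+1$ and $\operatorname{rank}\hat E+o$ Gaussian columns. The lemma applies because nearby projections are joined by a path of projections of comparable length. It shows that $\operatorname{pol}(\hat EG)$ has sensitivity at most $C\sqrt{1+s/r}$.

This partial isometry has range $\hat E$ and an $o$-dimensional kernel. If $o\ge1$, move that kernel into the first $16o\le r$ coordinates as above. Compose the maps and pad with zero columns. ∎

We now prove the proposition. Put $J=40D_0$ and $T=5J$. We construct the map with thresholds $\pm(T+5)$ and then rescale. Since the outputs are contractions, it suffices to consider $\rho=\|a-a'\|<1/2$.

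**Step 1: selecting a plan.** A *plan* consists of a sign, numbers $t\in\{T,T+3\}$ and $x\in\{2,7,\dots,T-3\}$, and integers $0\le k,d\le N$. A matrix $a$ *fits* a plan with positive sign if
$$k\le\nu_a[x+2,\infty)\le\nu_a(x-1,\infty)\le k+d\tag{9}$$
and, when $d\ge1$,
$$\nu_a[-t-1,1]\ge Jd,\qquad\nu_a(-t-2,2)\le4J\sqrt N\,d.\tag{10}$$
For the negative sign, these conditions are imposed on $-a$.

Every $a$ has a plan that fits its whole open unit neighborhood. To see this, take $t=T$ if $\nu_a[-T-3,T+3]\le\sqrt N$, and $t=T+3$ otherwise. Then
$$\nu_a[-t-3,t+3]\le\sqrt N\max(1,\nu_a[-t,t]).$$
Choose the sign so that $\nu_a[-t,0]\ge\nu_a[0,t]$, and put $d=\lfloor\nu_a[-t,0]/J\rfloor$. One of the $J$ disjoint intervals $(x-2,x+3)$ contains at most $d$ eigenvalues. With $k=\nu_a[x+3,\infty)$, Weyl's inequality proves the claim.

We select a plan by the method of Călinescu et al. (2005). Let $s_j(a)$ be the distance from $a$ to the matrices that do not fit plan $j$. Draw $\xi$ uniformly from $(1/2,1)$, order the plans at random, and take the first with $s_j(a)>\xi$.

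Number the plans by decreasing $\max(s_j(a),s_j(a'))$. If the two selections differ, then for some $j$, the number $\xi$ lies between $s_j(a)$ and $s_j(a')$, and plan $j$ precedes plans $1,\dots,j-1$. This has probability at most $\sum_j2\rho/j\le C\rho\log(2N)$.

If the selections agree, the whole segment from $a$ to $a'$ fits the plan. We now fix such a plan. We construct a projection $P$ and suitable partial isometries onto both $P$ and $1-P$. It therefore suffices to treat the positive sign.

**Step 2: cutting with auxiliary dimensions.** Put $\lambda=\min(N^{1/4},\sqrt{N/d})$. There is a random subspace $X$ with
$$E_{[x+1,\infty)}(a)\oplus0\subset X\subset E_{(x,\infty)}(a)\oplus Z,\qquad\mathbb E\|\Delta X\|\le C\lambda\rho.$$
Here $Z=Z(a)$ has dimension at most $20D_0d$ and lies in an auxiliary space fixed by the plan.

- If $d=0$, take $X=E_{(x,\infty)}(a)$ and use (F1).
- If $1\le d\le\sqrt N$, apply Lemma B.5 to $a-x$.
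- If $d>\sqrt N$, apply Lemma B.3 to $a-x$, with $D=d$ and $K=k+2d-1$. Take $X=\ker A=1-U^*U$ and $Z=\ker(E_{[x+1,\infty)}(a)G)$. Then $\dim Z\le2d$ almost surely.

**Step 3: removing the auxiliary dimensions.** If $d=0$, put $V_1=P=X$. Otherwise, take a smooth $0\le\psi\le1$ that is supported in $(-t-2,2)$ and equals one on $[-t-1,1]$. With a new Gaussian matrix $G$, put
$$\Psi=\psi(a)/\|\psi(a)\|_2,\qquad B=[1,\Psi G],\qquad V_1=\operatorname{pol}(BX),\qquad P=V_1V_1^*.$$

By (10), $\Psi^2$ has trace one and norm at most $1/(Jd)$. It is therefore a convex combination of matrices $\Pi/(Jd)$, where each $\Pi$ is a projection of rank $Jd\ge2\dim Z$. The reciprocal of the least eigenvalue is convex on positive definite matrices. Hence (F3) gives $\mathbb E\,\sigma(\Psi G|_Z)^{-2}\le C$.

The range of $\Psi$ is orthogonal to $E_{(x,\infty)}(a)$. So $B$ is injective on $X$, and $\mathbb E\,\sigma(BX)^{-2}\le C$. Moreover,
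$$E_{[x+1,\infty)}(a)\le P\le E_{(-t-2,\infty)}(a).$$

The matrix $\Delta\psi(a)$ has norm at most $C\rho$ and rank at most $\min(N,8J\sqrt Nd)$. Consequently,
$$\|\Delta\Psi\|_2+\sqrt d\,\|\Delta\Psi\|\le C\lambda\rho.$$
The range of $\Delta X$ lies in $\mathbb C^N\oplus(Z(a)+Z(a'))$. Conditionally on Step 2, (F2) therefore bounds the $L^2$ norm of $\|\Delta(BX)\|$ by $C(\lambda\rho+\|\Delta X\|)$. By (F1) and Cauchy–Schwarz, $\mathbb E\|\Delta V_1\|\le C\lambda\rho$.

**Step 4: coordinates with a small kernel.** We treat $X$ and $1-P$ together. Set
$$(\hat X,\hat a,y,\hat k,\hat Z)=(X,a,x,k,Z)\quad\text{or}\quad(1-P,-a,-x-1,N-k-d,0).$$
In both cases, $\hat X\subset E_{(y,\infty)}(\hat a)\oplus\hat Z$ and $\dim\hat X\ge\hat k-Cd$. Also, by (9),
$$\hat k\le\nu_{\hat a}[y,\infty)\le\nu_{\hat a}(y-1,\infty)\le\hat k+d.$$

Apply Lemma B.3 to $\hat a-y+1$, with $D=d+r$ and $K=\hat k+d+D-1$. The isometry $U^*=A^*(AA^*)^{-1/2}$ maps $E_{(y-1,\infty)}(\hat a)$ into $E_{(y-1,y)}(\hat a)\oplus\mathbb C^K$. Thus $(U^*\oplus1)\hat X$ embeds $\hat X$ in $\mathbb C^K\oplus Z'$, where $\dim Z'\le z:=21D_0d$.

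If $d\ge1$, apply $z^{-1/2}$ times a Gaussian matrix with $2z$ rows to the second component, and take the polar part. By (F1)–(F3), this increases the expected difference by at most a constant factor.

Take the adjoint of the resulting embedding, and compose with $V_1$ in the case of $X$. We obtain a partial isometry $V_2$ from $\mathbb C^{K+2z}$ onto $P$ or $1-P$, with
$$\dim\ker V_2\le C(d+r),\qquad\mathbb E\|\Delta V_2\|\le C\Big(\lambda+\sqrt{\tfrac N{d+r}}\Big)\rho.$$
If $K+2z>N$, replace $V_2$ by the projection $P$ or $1-P$ itself. Both bounds remain true.

**Step 5: the output.** Put $V=V_2\,Y(V_2^*V_2)$, with $Y$ from Lemma B.6, and pad to $N$ columns. Properties 1 and 2 hold by construction. Under a common plan,
$$\mathbb E\|\Delta V\|\le C\sqrt{1+\tfrac dr}\Big(\lambda+\sqrt{\tfrac N{d+r}}\Big)\rho\le C\big(N^{1/4}+\sqrt{N/r}\big)\rho.$$
The selection of the plan adds at most $C\rho\log(2N)$.

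For each input, the construction is defined almost surely. On the exceptional event, output an orthonormal basis of $E_{(0,\infty)}(a)$, padded with zeros. ∎

### Proof of Theorem 3.2 and Corollary 6.1

We prove the statement for a general rank bound $r$. The theorem is the case $r=m$. Put $\eta=\epsilon-\delta$.

**Upper bound.** Let $h$ be a fixed smooth function equal to $-1$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\varphi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Put
$$a=h\Big(\frac{|W|-\delta}\eta\Big),\qquad S=\operatorname{pol}(W)\,\varphi\Big(\frac{|W|-\delta}\eta\Big),\qquad Q=SV(a),$$
with $V$ from Proposition 5.1.

The matrices $a$ and $S$ are blocks of an even and an odd function of the Hermitian dilation of $W$. Up to a constant, each function is a sum or difference of two shifted and rescaled copies of $h$ or $\varphi$. By (F1), $a$ and $S$ are $C/\eta$-Lipschitz in $W$. This gives the required sensitivity.

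We have $E_{[\epsilon,\infty)}(|W|)\le VV^*\le E_{(\delta+\eta/2,\infty)}(|W|)$. Hence $Q=\operatorname{pol}(W)V$ and $Q^*Q=V^*V$. The matrices $\mathbf R_{\rm inv}=|W|^\dagger V$ and $\mathbf R=V^*|W|$, where $\dagger$ denotes the pseudoinverse, satisfy Definition 3.1.

Split $Q$ into consecutive groups of $r$ columns, the last possibly shorter, and pad each to $m$ columns. The nonzero groups form an ONS. For $r=m$, there are exactly $n$ groups.

**Lower bound.** Let a rule have sensitivity $L$. Identify $\mathbb C^N$ with a subspace of $\mathcal H$, and consider only positive semidefinite inputs.

For $W=s\,e_1e_1^*$, the output is nonzero when $s>\epsilon$. It is zero when $s<\delta$ or $s=0$. Thus
$$L\eta\ge1.\tag{11}$$

For any such input, $P=QQ^*$ has range in that of $W$. It satisfies $\delta^2P\le W^2$ and $\|(1-P)W\|\le\epsilon$. We now encode a matrix $0\le a\le1$ as an input $W$, with $\|\Delta W\|\le C\eta\|\Delta a\|$.

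*Case $\delta\le40\eta$.* Take $W=40\epsilon a$. Then $PE_{\{0\}}(a)=0$ and $\|(1-P)E_{\{1\}}(a)\|\le1/40$. Both Propositions 4.1 and 4.2 apply directly.

*Case $\delta>40\eta$.* Take $W=(\epsilon+\delta)/2+\eta B$, where $B=40(2a-1)$. Operator monotonicity of the square root gives $PWP\ge\delta P$. We also have $(1-P)W(1-P)\le\epsilon(1-P)$. With $\Sigma=2P-1$, these inequalities imply
$$\Sigma B+B\Sigma\ge-1.\tag{12}$$

If $a$ is a projection, (12) gives $4(P-a)^2\le2+1/40$. So $\|P-a\|\le3/4$, and Proposition 4.2 applies.

For general $a$, put $M=B+2\Sigma$ and $P'=E_{(0,\infty)}(M)$. By (12), $M^2\ge2$. Hence (F1) and (11) bound the sensitivity of $a\mapsto P'$ by $C(1+L\eta)\le CL\eta$. Since
$$\|(M-40)E_{\{1\}}(a)\|\le2,\qquad\|(M+40)E_{\{0\}}(a)\|\le2,$$
the projection $P'$ satisfies the hypothesis of Proposition 4.1.

In both cases, $L\eta\ge cN^{1/4}$ when $N$ is large, and $L\eta\ge c\sqrt{N/r}$ when $N/r$ is large. Inequality (11) covers the remaining values. ∎
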